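# Limits of Distribution-Free Auction Design via Ironed Expected Shortfall

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online platforms set reserve prices from predicted bidder values. Calibration data reveal the law of the prediction error, but a pooled error law does not say which bidders have the large errors. We ask how much revenue this information can guarantee. With $m$ bidders and $k$ identical units, we measure the loss per unit against a $1-\alpha$ fraction of expected welfare. For every law of the absolute error with finite mean, a randomized truthful auction that knows this law loses at most $A+B$. Here $A$ is the expected shortfall of the error at level $k/m$. The term $B$ is its expected shortfall at level $2\alpha k/m$ after the tail is *ironed*, that is, replaced by its greatest convex minorant.

For $\alpha\le1/64$, we construct exchangeable bidders with exactly this error law against whom every truthful mechanism, even a fully informed one, loses at least $A+(1-8\sqrt\alpha)B$. The formula is therefore exact to first order as $\alpha\to0$, uniformly in the law, $m$ and $k$. For iid bidders it remains exact when also $k\to\infty$, and it is tight within a universal constant for one unit with an exact regression function. For bounded errors, a plug-in auction approaches the same bound from calibration data. For one unit and small $\alpha$, keeping the loss proportional to the error bound requires order $m/\alpha$ observations.

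*Keywords:* Conformal prediction; Expected shortfall; Ironing; Minimax lower bound; Revenue maximization.

## 1 Introduction

Marketplaces and advertising exchanges know a good deal about their bidders before bidding begins. A regression model turns this knowledge into predicted values, and the predictions become personalized reserve prices. The optimal auction of Myerson (1981) would require each bidder's value distribution conditional on the features, which is rarely available. A platform can much more easily measure how often its predictions miss by a given amount.

Han and Dai (2024) build on this observation. Their Conformal Online Auction Design (COAD) subtracts a conformal half-width $S^*$, calibrated at miscoverage $\alpha$, from each prediction and uses the result as a reserve. For one item, iid bidders and regression errors bounded by $C$, they state the asymptotic guarantee
$$R\ \ge\ (1-\alpha)(W-C-S^*),\tag{1}$$
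where $R$ is expected revenue and $W$ is expected welfare. An error quantile, however, ignores two features of an auction: (i) a missed sale costs more when the bidder is more valuable, and (ii) the auction selects the most valuable bidders, who may have the largest errors. Indeed, (1) does not hold as stated (Example 1). Our question is what the best guarantee of this form is, over all truthful mechanisms, for a given error law.

We answer this question to first order in $\alpha$ for every error law with finite mean. The answer has three parts.

First, we identify the two quantities that take the places of $C$ and $S^*$. For one item, they are the expected shortfall of the error at level $1/m$ and the expected shortfall of the *ironed* error at level $2\alpha/m$. An auction with randomized bidder-specific reserves loses at most their sum, under arbitrary dependence and with an arbitrary nonnegative predictor.

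Second, and mainly, we prove a matching lower bound for each error law. When $\alpha\le1/64$, we decompose the law into market segments on which no mechanism does much better, even if it knows the whole market. For exchangeable bidders, the two bounds differ by a relative error of at most $8\sqrt\alpha$. In the single-item iid model of Han and Dai, they differ by a universal constant factor, even when the regression function is known exactly.

Third, we treat an unknown error law with bounded support. Ironing the empirical tail attains the upper bound up to an explicit sampling term. For one item and small $\alpha$, we show that the calibration sample must grow with the number of bidders.

These results differ from earlier revenue bounds based on mean squared error (Muñoz Medina and Vassilvitskii, 2017), which are tight for the worst law with a given second moment. Ours are tight law by law and allow competing bidders. They also differ from guarantees in terms of the error on a single instance (Xu and Lu, 2022; Balcan et al., 2023; Caragiannis and Kalantzis, 2024). Here the errors have a fixed law, and the adversary chooses how to couple them with the values.

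Section 2 gives the model and Section 3 the mechanism. Section 4 states the bounds, and Section 5 works through examples. Sections 6 and 7 discuss earlier work and open questions. The proofs are in the appendix.

## 2 Auction Model with Features

### 2.1 Bidders and Predictions

Fix an item type. The seller has $k$ identical units and faces $m\ge k$ bidders, each wanting one unit. Han and Dai study $k=1$. Bidder $i$ has a public feature $x_i$, a public prediction $\hat\mu_i=\hat\mu(x_i)\ge0$, and a private value $v_i\ge0$ with finite mean. The bidder's *score* is $S_i=|v_i-\hat\mu_i|$.

A *market* is a joint law of the features, predictions and values. Let $G$ be a law on $[0,\infty)$ with finite mean, and write
$$T(t)=G((t,\infty)),\qquad Q(u)=\inf\{t\ge0:T(t)\le u\}.$$
Thus $Q(u)>t$ if and only if $u<T(t)$. A *$G$-market* is a market in which every $S_i$ has law $G$. Knowing $G$ is the same as knowing the marginal coverage of $\hat\mu\pm t$ for every $t$.

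A mechanism maps features, bids and possibly historical data to allocation probabilities $a_i$, with $\sum_i a_i\le k$, and expected payments $p_i$. Historical data are independent of the current auction. All mechanisms are dominant-strategy incentive compatible (IC) and individually rational (IR), in expectation over their own randomness.

### 2.2 Revenue Objective

Let $W$ be the expected sum of the $k$ largest values, and let $R=\mathbb E\sum_ip_i$. For $\alpha\in(0,1/2]$, the *loss* of a mechanism in a market is
$$\mathcal L=\frac{(1-\alpha)W-R}{k}.$$
In this notation (1) asserts $\mathcal L\le(1-\alpha)(C+S^*)$. For us, $\alpha$ is only the share of welfare that the seller agrees to give up. No coverage level is imposed.

For a nonincreasing integrable function $f\ge0$ and a level $b>0$, define
$$\mathrm{ES}_b(f)=\min_{s\ge0}\Big\{s+\frac1b\int_s^\infty f(t)\,dt\Big\}.$$
For $b\le1$, $\mathrm{ES}_b(T)=b^{-1}\int_0^bQ(u)\,du$ is the expected shortfall, the mean of the largest $b$ fraction of scores (Rockafellar and Uryasev, 2002). The definition shows that $\mathrm{ES}_b(f)$ is nonincreasing in $b$ and that $\mathrm{ES}_b(f)\le2\,\mathrm{ES}_{2b}(f)$.

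Let $H$ be the greatest convex minorant of $T$ on $[0,\infty)$. We call it the *ironed tail*. Our bounds involve
$$\beta=\frac{2\alpha k}{m},\qquad A=\mathrm{ES}_{k/m}(T),\qquad B=\mathrm{ES}_{\beta}(H).$$

## 3 Ironed Reserve Auction Design

### 3.1 Properties of the Ironed Tail

**Proposition 1.** *(a) The function $H$ is continuous, decreases to zero, and satisfies $H(0)=T(0)$. The set $\{H<T\}$ is a disjoint union of bounded open intervals. On each of them $H$ is affine, and $H=T$ at its endpoints.*

*(b) There is a measure $\nu$ on $(0,\infty)$, concentrated on $\{H=T\}$, with $H(t)=\int(z-t)_+\,\nu(dz)$.*

*(c) For every $b>0$, $\mathrm{ES}_b(H)\le\mathrm{ES}_b(T)\le2\,\mathrm{ES}_b(H)$.*

In particular, $A\le2B$. Part (a) also lets us realize the ironed tail by a lottery. For $t\ge0$, set $\sigma_t=t$ if $H(t)=T(t)$. Otherwise, let $\sigma_t$ be the random endpoint of the interval containing $t$ that has mean $t$. Then
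$$\mathbb E\,\sigma_t=t,\qquad \mathbb E\,T(\sigma_t)=H(t).\tag{2}$$

### 3.2 The Mechanism

> **Algorithm 1: Ironed reserve auction.**
>
> **Input:** predictions, bids, the tail $T$, and $\alpha$.
>
> **Step 1.** Compute $H$ and $s=\inf\{t\ge0:H(t)\le\beta\}$, which attains the minimum defining $B$.
>
> **Step 2.** For each bidder $i$, draw $t_i$ uniformly from $[s,\,s+2\alpha\hat\mu_i]$.
>
> **Step 3.** Draw a discount $\sigma^{(i)}$ from the law of $\sigma_{t_i}$, and set the reserve $r_i=(\hat\mu_i-\sigma^{(i)})_+$.
>
> **Step 4.** Remove bidders who bid below their reserves. The $k$ highest remaining bidders win, or all of them if fewer remain. Each winner pays the larger of their own reserve and the highest remaining losing bid, if there is one.

For $k=1$, Step 4 is the auction format of COAD, so only the reserves are new. Step 2 spreads the discount over a range proportional to the prediction. This makes the bound on the chance of a missed sale inversely proportional to the amount at stake. It then no longer matters which bidders have the large errors. Step 3 replaces a discount by a lottery whenever the lottery has the same mean and a lower miss probability.

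## 4 Analysis of Incentives and Revenues

### 4.1 Revenue Guarantee

**Theorem 1.** *Algorithm 1 is IC and IR. In every $G$-market, its loss satisfies $\mathcal L\le A+B$.*

The term $A$ pays for values above their predictions, and $B$ pays for values below them. The proof also covers the deterministic reserves $((1-\alpha)\hat\mu_i-s')_+$, where $s'=Q(\alpha k/m)$. These have loss at most $A+\mathrm{ES}_{\alpha k/m}(T)\le A+4B$.

### 4.2 Limits on All Mechanisms

Our main result shows that Theorem 1 cannot be improved to first order for any error law.

**Theorem 2.** *Fix any $G$ with finite mean and any $m\ge k$.*

*(a) If $\alpha\le1/64$, there is a $G$-market with exchangeable bidders, whose values are independent given the features, in which every mechanism has*
$$\mathcal L\ \ge\ A+(1-8\sqrt\alpha)\,B.$$

*(b) If $\varepsilon=8\sqrt\alpha+12k^{-1/3}\le1$, there is a $G$-market with iid bidders in which every mechanism has $\mathcal L\ge A+(1-\varepsilon)B$.*

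*In both parts, the mechanism may depend on the market.*

Together with Theorem 1, part (a) gives
$$\inf_{\text{mechanisms}}\ \sup_{G\text{-markets}}\mathcal L=\big(1-O(\sqrt\alpha)\big)(A+B),$$
uniformly in $G$, $m$ and $k$. The two levels, the leading constants and the ironing are therefore features of the problem. Because the mechanism may know the market, more calibration data and conditional coverage cannot overcome the bound.

The construction follows Proposition 1(b). Each hinge $(z-t)_+$ becomes a segment of bidders. Within the segment, raising the price loses sales fast enough to cancel the gain. The segment's predicted value is chosen so that the resulting information rent exceeds the allowance $\alpha W$ by as much as possible, to first order.

The predictor in Theorem 2 may be biased. The next result shows that removing the bias changes the answer by at most a constant factor in the setting of Han and Dai.

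**Theorem 3.** *Let $k=1$ and $\alpha\le1/64$. For every $m$ and every $G$ with finite mean, there is a $G$-market with iid bidders and $\hat\mu(x)=\mathbb E[v\mid x]$ in which every mechanism has*
$$\mathcal L\ \ge\ \frac B{16}\ \ge\ \frac{A+B}{48}.$$

When $G$ has bounded support, this market satisfies all the assumptions of Han and Dai, with zero estimation error.

### 4.3 Learning from Calibration Data

Suppose that $G$ is unknown and the seller has $n$ iid scores $S'_1,\dots,S'_n$ from it. Put
$$\hat T(t)=\frac{\#\{j:S_j'>t\}}{n+1}.$$
The *plug-in auction* is Algorithm 1 with $\hat T$ in place of $T$. Its ironing step is the construction of Grenander (1956), but the scores need not have a density. Losses in this subsection are averaged over the data.

**Theorem 4.** *Suppose that $G$ is supported on $[0,C]$, and put $\kappa=C/(\beta(n+1))$. The plug-in auction, which knows neither $G$ nor $C$, satisfies*
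$$\mathcal L\ \le\ A+B+\sqrt{2B\kappa}+\kappa$$
*in every $G$-market.*

Since $A,B\le C$, order $m/\alpha$ observations give a loss of $O(C)$ when $k=1$. For small $\alpha$, that many are necessary.

**Theorem 5.** *Let $k=1$ and $\alpha\le1/64$. Consider a mechanism that observes the features, predictions and values of $n$ historical bidders, drawn iid from the current population. Suppose that $\mathcal L\le K\cdot\operatorname{ess\,sup}S_1$ in every iid market with $\hat\mu(x)=\mathbb E[v\mid x]$ and bounded scores. Then*
$$K\ \ge\ \frac{m}{80\,\alpha\,(n+m)}.$$

A guarantee like (1), which has $K\le2$, therefore cannot hold uniformly over markets with a sample size independent of $m$ once $\alpha<1/160$.

## 5 Examples

Throughout this section, $k=1$.

**Example 1 (The conformal quantile does not give (1)).** Fix $m$ and $\alpha$, and take $h\ge2$ and $\delta\in(0,1/2)$. Bidders are iid and of two observable kinds.

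- With probability $\alpha/2$, the mean value is $h$. The error is $-\delta$ with probability $1-\delta$, and $1-\delta$ otherwise.
- With the remaining probability, the mean value is $1$ and the error is uniform on $[-\delta/2,\delta/2]$.

Use the exact regression function, so that $C\le1$. A fraction $1-\alpha/2$ of scores is at most $\delta/2$. Hence $S^*\le\delta/2$ with probability tending to one as $n\to\infty$. COAD then excludes every high bidder whose error is negative, so
$$R\le2+m\alpha\delta(h+1)/2,\qquad W\ge\alpha h/2.$$
For small $\delta$ and large $h$, both $R/W$ and $(C+S^*)/W$ are arbitrarily small. This contradicts the revenue bound in Section 5.2 of Han and Dai (2024). Their proof assumes that conditioning on coverage cannot lower the expected highest value, and here it does.

**Example 2 (Convex tails).** If $G$ has a nonincreasing density, then $H=T$. Exponential scores with mean $\eta$ give
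$$A=\eta(1+\ln m),\qquad B=\eta\Big(1+\ln\frac m{2\alpha}\Big).$$
The tail $T(t)=(1+t)^{-a}$, with $a>1$, gives
$$B=\frac a{a-1}\Big(\frac m{2\alpha}\Big)^{1/a}-1.$$
In both cases the conformal half-width $Q(\alpha)$ is independent of $m$, while the unavoidable loss grows with $m$.

**Example 3 (Ironing saves a factor of two).** Let the score be $C$ with probability $u\le\beta$, and zero otherwise. Then $H(t)=u(1-t/C)_+$, so $A=muC$ and $B=muC/(4\alpha)$. The unironed shortfall $\mathrm{ES}_\beta(T)$ equals $2B$. For $m\ge2$, the conformal half-width is zero.

**Example 4 (The order $\sqrt\alpha$ is needed in Theorem 2).** Let $m=1$ and $S_1\equiv1$, so that $A+B=2-\alpha$. Given the feature, the value is either known or takes two values $z$ and $z+2$. If the higher value has probability $\pi$, an informed seller falls short of welfare by
$$\min\{2\pi,(1-\pi)z\}\le\frac{2z}{z+2}.$$
That seller's loss is at most $\max_{z\ge0}\{2z/(z+2)-\alpha z\}=2(1-\sqrt\alpha)^2$.

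## 6 Related Works

**Revenue from regression.** Apart from Han and Dai (2024), the closest work is that of Muñoz Medina and Vassilvitskii (2017). For one buyer with values in $[0,1]$ and mean squared error $\eta^2$, they bound the gap between welfare and revenue by $O(\eta^{2/3})$, and the exponent is tight. Theorem 1 returns this exponent if one uses only $A\le\eta$ and $B\le\eta/\sqrt{2\alpha}$. For the exponential law of Example 2, it gives $O(\eta\log(1/\eta))$. Devanur et al. (2016) study sample complexity when signals order the value distributions by stochastic dominance. Lobel et al. (2025) design Bayesian auctions for a specified model of unreliable signals.

**Mechanisms with predictions.** Xu and Lu (2022) give deterministic auctions whose revenue depends on the largest multiplicative error. Balcan et al. (2023) randomly weaken predictions to make revenue degrade gradually, and our Step 2 is an instance of that idea. Caragiannis and Kalantzis (2024) characterize achievable error-dependent ratios for a class of auctions with values in a known range. Sundar et al. (2026) study error tolerance for a predicted optimal price. To our knowledge, the worst-case loss for a prescribed marginal error law has not been determined before.

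**Robust pricing and segmentation.** Randomized prices and equal-revenue distributions are standard in robust pricing (Bergemann and Schlag, 2011). Our lower bound borrows from Bergemann et al. (2015) the idea of splitting a market into segments that keep the seller indifferent among prices. They hold the value distribution fixed, whereas we hold the error distribution fixed. The term *ironing* comes from Myerson (1981), whose convexification acts on the revenue curve.

**Conformal inference.** COAD uses the group-conditional intervals of Gibbs et al. (2023). Nontrivial distribution-free coverage conditional on continuous features is impossible (Barber et al., 2021). It is also known that marginal coverage can fail after selection (Jin and Ren, 2024; Thind et al., 2026). Our lower bounds concern revenue directly and apply whether or not the mechanism uses intervals.

## 7 Conclusion

To first order as $\alpha\to0$, two expected shortfalls determine the revenue that a marginal error law can guarantee. One is taken at the ratio of supply to bidders. The other is taken at $2\alpha$ times that ratio, after ironing. A change to the reserves of COAD attains their sum, and no truthful mechanism improves on it to first order in the worst case.

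Two questions remain. For a single item and iid bidders, we determine the loss only within a constant factor, because competition among high bidders may help the seller. Our lower bounds also require $\alpha\le1/64$, so the exact value at levels such as $\alpha=0.1$ is open.

## Appendix

Appendix A constructs the hard populations, and Appendix B proves the results of the main text. We use two published facts.

**Fact 1** (Myerson, 1981; Riley and Zeckhauser, 1983). *For one buyer with value $v\ge0$ and a seller with cost $c\ge0$, every IC and IR mechanism satisfies*
$$\mathbb E[p-ca]\le\sup_{y\ge c}\,(y-c)\,\mathbb P(v\ge y).$$

**Fact 2** (Kingman, 1962). *A random walk started at zero, with iid increments of mean $-\delta<0$ and variance one, has expected supremum at most $1/(2\delta)$.*

## A Details of Constructing the Hard Markets

If $G$ is the point mass at zero, then $A=B=0$, and the market with all values and predictions zero proves Theorems 2 and 3. We therefore assume $T(0)>0$.

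**Lemma 1.** *Let $q,\gamma\in(0,1]$ and $0<b\le q\gamma/2$. There are a constant $c\ge0$ and a random bidder with score $S\sim G$ who is **active** with probability $q$. An active bidder has a type $D\ge0$, has a scale $w=w(D)$, and may be **marked**. Writing $\mathbb P_1,\mathbb E_1$ for conditioning on activity, the following hold almost surely.*

*(a) An inactive bidder has $S\le c$. An active bidder has $\max\{c,S\}\le D$ and $w\ge2D$.*

*(b) We have $\mathbb P_1(\text{marked}\mid D)\le 2b/(q\gamma)$, and*
$$\mathbb P_1(\text{marked},\,S>t\mid D)\ge\frac{D-t}{w}\qquad\text{for }-D\le t<D.$$

*(c) We have $\mathbb E_1S=\mathrm{ES}_q(T)$, both $\mathbb E_1D$ and $\mathbb E_1w$ are finite, and*
$$\Lambda:=\mathbb E_1\Big[D-\frac{bw}{2q}\Big]\ \ge\ \max\Big\{(1-\gamma)\,\mathrm{ES}_b(H),\ \tfrac12\mathbb E_1D\Big\}.$$

*Proof.* **Types.** With $\nu$ as in Proposition 1, let
$$f(t)=\int_{(t,\infty)}\big(z-(1-\gamma)t\big)\,\nu(dz).$$
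This function is nonincreasing and right-continuous, with $f(0)=H(0)$ and $f(\infty)=0$. Its jump at $t>0$ has size $\gamma t\,\nu(\{t\})$. Put $\tau=\inf\{t\ge0:f(t)\le b\}$ and $\tau_0=(1-\gamma)\tau$.

If $\tau>0$, then $f(\tau)\le b\le f(\tau-)$. Let $\nu'$ be the restriction of $\nu$ to $(\tau,\infty)$, plus the fraction of its atom at $\tau$ that makes $\int(z-\tau_0)\,\nu'(dz)=b$. If $\tau=0$, let $\nu'=\nu$, in which case this integral is at most $b$.

Give an active bidder a type $D$ with law $b^{-1}(z-\tau_0)\,\nu'(dz)$. Any missing mass, which can occur only when $\tau=0$, is placed at zero. Set
$$w=q(D-\tau_0)/b.$$
Since $D\ge\tau$, we have $w\ge q\gamma D/b\ge2D$.

The moments are finite because $\int z^2\,\nu(dz)=2\int_0^\infty H<\infty$. As $\Lambda=\mathbb E_1[D+\tau_0]/2$, we have $\Lambda\ge\mathbb E_1D/2$. Moreover,
$$\Lambda=\tau_0+\frac1{2b}\int(z-\tau_0)^2\,\nu'(dz)\ \ge\ (1-\gamma)\tau+\frac1b\int_\tau^\infty H\ \ge\ (1-\gamma)\,\mathrm{ES}_b(H).$$

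**Marks.** Mark an active bidder of type $D>0$ with probability $2D/w$. This is at most $2b/(q\gamma)$, which is at most one. For a marked bidder, draw $Y$ uniformly from $(-D,D)$, and define the unconditional probability
$$F(y)=\mathbb P(\text{marked},\,Y>y).$$
For $y\ge0$, the choice of $w$ gives
$$F(y)=\int q\,\frac{z-\tau_0}{b}\,\frac{(z-y)_+}{w(z)}\,\nu'(dz)=\int(z-y)_+\,\nu'(dz)\le H(y)\le T(y).\tag{3}$$
Furthermore, $F(y)=H(y)$ for $y\ge\tau$. Since $H=T$ at zero and $\nu$-almost everywhere, $F(D)=T(D)$ almost surely.

**Scores.** Let $u_0=\mathbb P(\text{marked})\in(0,q]$. Give each bidder a rank $V$:

- a marked bidder has $V=F(Y)$;
- an unmarked active bidder has $V$ uniform on $(u_0,q)$;
- an inactive bidder has $V$ uniform on $(q,1)$.

Because $Y$ has a density, the rank of a marked bidder is uniform on $(0,u_0)$. Hence $V$ is uniform on $(0,1)$, and it is uniform on $(0,q)$ given activity. Set $S=Q(V)$ and $c=Q(u_0)$. Then $S\sim G$ and $\mathbb E_1S=\mathrm{ES}_q(T)$, which completes (c).

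Every bidder who is not marked has $S\le c$. Since $u_0\ge F(D)=T(D)$, we have $c\le D$. A marked bidder has $V=F(Y)\ge F(D)=T(D)$, and so $S\le D$. This proves (a).

Finally, fix $t\ge0$. On the event that the bidder is marked and $Y>t$, we have $V<F(t)\le T(t)$ almost surely, by (3) and because $V$ has no atoms. Thus $S>t$ on that event. Letting $t$ range over the nonnegative rationals shows that $S\ge Y$ almost surely for marked bidders. Since $\mathbb P_1(\text{marked},Y>t\mid D)=(D-t)/w$ for $-D\le t<D$, part (b) follows. ∎

**Lemma 2.** *Fix the features, a number $\bar c\ge0$ and a set $\mathcal A$ of bidders. Suppose that all values outside $\mathcal A$ are at most $\bar c$. Suppose also that each $j\in\mathcal A$ has a value $v_j=\hat\mu_j+e_j$, independent of all other values, and that for some $D_j,w_j\ge0$,*
$$|e_j|\le D_j,\qquad\hat\mu_j\ge\bar c+w_j+D_j,\qquad\mathbb P(e_j<-t)\ge\frac{D_j-t}{w_j}\quad(-D_j\le t<D_j).$$
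*Then every mechanism has expected revenue at most $k\bar c+\sum_{j\in\mathcal A}(\hat\mu_j-\bar c-D_j)$.*

*Proof.* By IR, $p_i-\bar ca_i\le0$ for $i\notin\mathcal A$. Therefore
$$\sum_ip_i\le k\bar c+\sum_{j\in\mathcal A}(p_j-\bar ca_j).$$
Fix $j\in\mathcal A$ and condition on the other values. By Fact 1, it suffices to show that $(y-\bar c)\,\mathbb P(v_j\ge y)\le\hat\mu_j-\bar c-D_j$ for all $y\ge\bar c$.

This is clear when $y\le\hat\mu_j-D_j$ or $y>\hat\mu_j+D_j$. Otherwise, $y=\hat\mu_j-t$ with $-D_j\le t<D_j$. Then $y-\bar c\ge w_j$, so
$$(y-\bar c)\,\mathbb P(v_j\ge y)\le(y-\bar c)\Big(1-\frac{D_j-t}{w_j}\Big)\le y-\bar c-(D_j-t)=\hat\mu_j-\bar c-D_j.\qquad∎$$

## B Proofs of Main Results

### B.1 Proof of Proposition 1

The function $H$ is convex and lies between $0$ and $T$, so it decreases to zero. If $0\le h<T(0)$, right-continuity makes $h(1-t/\delta)_+$ a convex minorant of $T$ for small $\delta$. Hence $H$ is continuous at zero, with $H(0)=T(0)$.

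Since $T$ is lower semicontinuous, $\{H<T\}$ is open. On this set $H$ is locally affine, because otherwise a short chord would give a larger convex minorant. On an unbounded component, $H$ would vanish. Then $T$ would vanish at the left endpoint and beyond, which is a contradiction. This proves (a). For (b), take $\nu$ to be the second-derivative measure of $H$ on $(0,\infty)$.

The first inequality in (c) follows from $H\le T$. For the second, let $s=\inf\{t:H(t)\le b\}$, and let $s^+$ be the first point of $\{H=T\}$ at or after $s$. On each component $(a,a')$ of $\{H<T\}$,
$$\int_a^{a'}T\le(a'-a)H(a)\le2\int_a^{a'}H.$$
Thus $\int_{s^+}^\infty T\le2\int_{s^+}^\infty H$. If $s^+>s$, then $s>0$, $H(s)=b$, and $H$ is affine on $[s,s^+]$. In all cases, $\int_s^{s^+}H\ge b(s^+-s)/2$. Consequently,
$$2\,\mathrm{ES}_b(H)\ge2s+(s^+-s)+\frac1b\int_{s^+}^\infty T\ge\mathrm{ES}_b(T).\qquad∎$$

### B.2 Proof of Theorem 1

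The reserves do not depend on the bids. Given the reserves, the allocation is monotone and each winner pays their threshold bid. The auction is therefore IC and IR.

We prove a slightly more general revenue bound. Run Steps 2–4 with any $s\ge0$ and any nonnegative lotteries $\sigma_t$ of mean $t$. We claim that
$$\mathcal L\le A+s+\frac1\beta\int_s^\infty\mathbb E\,T(\sigma_t)\,dt.\tag{4}$$
The theorem follows from (4) and (2).

Let $\mathcal J$ be the set of $k$ bidders with the highest predictions. For every $t\ge0$, any $k$ values sum to at most $\sum_{j\in\mathcal J}\hat\mu_j+kt+\sum_i(S_i-t)_+$. Taking expectations and minimizing over $t$ gives
$$W\le\mathbb E\sum_{j\in\mathcal J}\hat\mu_j+kA.\tag{5}$$

A winner in $\mathcal J$ pays at least their reserve. Each member of $\mathcal J$ who meets their reserve but loses can be matched to a distinct winner outside $\mathcal J$. That winner pays at least the loser's bid. Revenue is therefore at least $\sum_{j\in\mathcal J}r_j\mathbf 1\{v_j\ge r_j\}$.

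If $S_j\le\sigma^{(j)}$, then $v_j\ge r_j$. It follows that
$$\text{revenue}\ \ge\ \sum_{j\in\mathcal J}\Big(\hat\mu_j-\sigma^{(j)}-\hat\mu_j\mathbf 1\{S_j>\sigma^{(j)}\}\Big).\tag{6}$$
Condition on all features and values. The mean of $\sigma^{(j)}$ is $s+\alpha\hat\mu_j$, and
$$\hat\mu_j\,\mathbb P(\sigma^{(j)}<S_j)=\frac1{2\alpha}\int_s^{s+2\alpha\hat\mu_j}\mathbb P(\sigma_t<S_j)\,dt\le\varphi(S_j),$$
where $\varphi(y)=(2\alpha)^{-1}\int_s^\infty\mathbb P(\sigma_t<y)\,dt$.

The function $\varphi$ is nonnegative and does not involve the prediction. Summing over all $m$ bidders gives
$$\mathbb E\sum_{j\in\mathcal J}\varphi(S_j)\le\frac m{2\alpha}\int_s^\infty\mathbb E\,T(\sigma_t)\,dt.$$
Together with (5) and (6), this proves (4).

For the deterministic reserves, use (6) with $\sigma^{(j)}=s'+\alpha\hat\mu_j$. Then $\hat\mu_j\mathbf 1\{S_j>\sigma^{(j)}\}\le(S_j-s')_+/\alpha$, and the same argument gives $\mathcal L\le A+\mathrm{ES}_{\alpha k/m}(T)$. Finally, $\mathrm{ES}_{\alpha k/m}(T)\le2\,\mathrm{ES}_\beta(T)\le4B$. ∎

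### B.3 Proof of Theorem 2

Set $\eta=0$ in part (a) and $\eta=k^{-1/3}$ in part (b). Apply Lemma 1 with
$$q=(1-\eta)k/m,\qquad b=2\alpha q,\qquad\gamma=4\sqrt\alpha.$$
Then $\Lambda=\mathbb E_1[D-\alpha w]$, and an active bidder of any type is marked with probability at most $\sqrt\alpha$.

A bidder's feature reveals activity and type, but not the mark or the score. Define the predictions and values as follows.

- An inactive bidder has prediction $0$ and value $S$.
- An active bidder has prediction $\hat\mu=w+2D$ and value $\hat\mu+e$. Here $e=-S$ if the bidder is marked, and $e=S$ otherwise.

Values are nonnegative, and the score is $S$. By Lemma 1(a) and (b), independent draws of the values given the features satisfy Lemma 2 with $\bar c=c$ and $\mathcal A$ the active set.

Put $g=\mathbb E_1[e+D]$. Since $|e|=S\le D$,
$$0\le g\le2\,\mathbb E_1D,\qquad g\ge\mathrm{ES}_q(T)+(1-2\sqrt\alpha)\,\mathbb E_1D.\tag{7}$$
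We show that in both parts,
$$\mathcal L\ge g-\alpha\,\mathbb E_1w-(4\alpha+6\eta)\,\mathbb E_1D.\tag{8}$$

**Exchangeable bidders.** Choose the active set uniformly among sets of size $k$. Given this set, draw the bidders independently from the corresponding conditional laws. Each bidder is active with probability $q$, so this is a $G$-market.

Lemma 2 gives $R\le k\,\mathbb E_1[\hat\mu-D]$, while $W\ge k\,\mathbb E_1[\hat\mu+e]$. Thus $\mathcal L\ge g-\alpha\,\mathbb E_1[w+3D]$, which implies (8).

**Iid bidders.** Draw all $m$ bidders independently, and let $N$ be the number who are active. This number has mean $(1-\eta)k$ and variance at most $k$. Chebyshev's inequality gives $\mathbb P(N\ge k)\le\eta$. Hence
$$\mathbb E[N\mathbf 1\{N\le k\}]=mq\,\mathbb P\big(\mathrm{Bin}(m-1,q)\le k-1\big)\ge(1-\eta)^2k.$$
Also, $\mathbb E(k-N)_+\le\eta k+\sqrt k\le2\eta k$.

When $N\le k$, welfare is at least the sum of the active values. By Lemma 2, given the active set, expected welfare then exceeds expected revenue by at least $Ng-(k-N)c$. When $N>k$, the difference is nonnegative by IR. Using $c\le\mathbb E_1D$ and (7),
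$$W-R\ge(1-2\eta)kg-2\eta kc\ge k\big(g-6\eta\,\mathbb E_1D\big).$$
Welfare is always at most $kc$ plus the sum of the active values. Therefore $W\le k\,\mathbb E_1[w+4D]$, and (8) follows.

**Conclusion.** Since $q\le k/m$, we have $\mathrm{ES}_q(T)\ge A$ and $\mathrm{ES}_b(H)\ge B$. Combining (7), (8) and Lemma 1(c) gives
$$\begin{aligned}
\mathcal L&\ge A+\Lambda-(2\sqrt\alpha+4\alpha+6\eta)\,\mathbb E_1D\\
&\ge A+(1-4\sqrt\alpha-8\alpha-12\eta)\,\Lambda\\
&\ge A+(1-4\sqrt\alpha-8\alpha-12\eta)(1-4\sqrt\alpha)\,B\\
&\ge A+(1-8\sqrt\alpha-12\eta)\,B.
\end{aligned}$$
The coefficient of $\Lambda$ in the second line is nonnegative because $8\sqrt\alpha+12\eta\le1$. ∎

### B.4 Proof of Theorem 3

Apply Lemma 1 with $q=1/(2m)$, $b=4\alpha/m$ and $\gamma=16\alpha$. Then $\Lambda=\mathbb E_1[D-4\alpha w]$.

Draw the bidders independently, with features revealing activity and type. An inactive bidder has prediction $c$, and an active bidder has prediction $2w+3D$. Every error is $e=\pm S$, with an independent fair sign. The prediction is thus the conditional mean. Inactive values lie in $[0,2c]$, and active values are at least $2c$.

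For an active bidder and $0\le t<D$, Lemma 1(b) gives $\mathbb P_1(e<-t\mid D)\ge(D-t)/(2w)$. The same inequality holds for $-D\le t<0$. In that range its left side is at least $1/2$, and its right side is at most $1/2$ because $w\ge2D$. Lemma 2 therefore applies with $\bar c=2c$ and scale $2w$.

Exactly one bidder is active with probability $\frac12(1-\frac1{2m})^{m-1}\ge\frac14$. Given features of this kind, expected revenue is at most $\hat\mu-D$, and expected welfare is $\hat\mu$. Given any other features, revenue is at most welfare. Thus $W-R\ge\mathbb E_1D/4$.

Welfare is at most $2c+\sum_{j\text{ active}}(v_j-2c)$, so
$$W\le2c+\tfrac12\mathbb E_1[2w+3D-2c]\le\mathbb E_1w+\tfrac52\mathbb E_1D.$$
By Lemma 1(c),
$$\mathcal L\ge\frac\Lambda4-\frac{5\alpha}2\,\mathbb E_1D\ge\Big(\frac14-5\alpha\Big)(1-16\alpha)\,\mathrm{ES}_{4\alpha/m}(H).$$
Now $\mathrm{ES}_{4\alpha/m}(H)\ge B/2$. For $\alpha\le1/64$, the right side is therefore at least $33B/512\ge B/16$. The last inequality of the theorem follows from $A\le2B$. ∎

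### B.5 Proof of Theorem 4

Let $\hat H$, $\hat s$ and $\hat\sigma_t$ be the objects computed from $\hat T$. Fix $\delta>0$, and put
$$\Delta=\sup_{t\ge0}\{T(t)-(1+\delta)\hat T(t)\}\ge0.$$
Condition on the data. For $t\ge C$, we have $\hat\sigma_t=t$ and $T(t)=0$. For $t<C$, applying (2) to $\hat T$ gives $\mathbb E\,T(\hat\sigma_t)\le(1+\delta)\hat H(t)+\Delta$. By (4), the conditional loss is at most
$$A+(1+\delta)\,\mathrm{ES}_\beta(\hat H)+C\Delta/\beta.\tag{9}$$

The function $\mathbb E\hat H$ is convex and at most $\mathbb E\hat T\le T$. Hence $\mathbb E\hat H\le H$. Evaluating $\mathrm{ES}_\beta(\hat H)$ at the minimizer for $H$ shows that $\mathbb E\,\mathrm{ES}_\beta(\hat H)\le B$.

To bound $\Delta$, write $S'_j=Q(U_j)$ with iid uniform $U_j$, so that $S'_j>t$ exactly when $U_j<T(t)$. Let $U_{(j)}$ be their order statistics, with $U_{(n+1)}=1$. Then
$$(n+1)\Delta\le\max_{0\le j\le n}\{(n+1)U_{(j+1)}-(1+\delta)j\}.$$
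Represent $U_{(j)}=\Gamma_j/\Gamma_{n+1}$, where the $\Gamma_j$ are partial sums of iid standard exponentials. These ratios are independent of $\Gamma_{n+1}$. Thus $(n+1)U_{(j)}$ is the conditional mean of $\Gamma_j$ given the ratios. Jensen's inequality and Fact 2 give
$$(n+1)\,\mathbb E\Delta\le\mathbb E\sup_{j\ge0}\{\Gamma_{j+1}-(1+\delta)j\}\le1+\frac1{2\delta}.$$
Averaging (9), we obtain $\mathcal L\le A+B+\delta B+\kappa+\kappa/(2\delta)$. Taking the infimum over $\delta$ finishes the proof. ∎

### B.6 Proof of Theorem 5

Put $q=1/(n+m)$ and $h=1/(2\mathrm e\alpha)>1$. Let the feature be $1$ with probability $q$ and $0$ otherwise, and let $\hat\mu(x)=hx$. Consider two iid markets:

- in $P_0$, the value is $hx$;
- in $P_1$, the value is $(h\pm1)x$, with a fair sign.

Both have an exact regression function, and both have $W\le mqh$.

Let $E_i$ be the event that current bidder $i$ is the only one of the $n+m$ current and historical bidders with feature $1$. These events are disjoint and equally likely. Their total probability is
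$$\rho=mq(1-q)^{n+m-1}\ge mq/\mathrm e.$$
On $E_i$, all inputs except bidder $i$'s bid are the same fixed values in both markets. By IR, the other bidders contribute no positive revenue. Let $y_i$ be the probability that $i$ wins on $E_i$ when bidding $h-1$, and let $y$ be the average of the $y_i$.

In $P_0$, bidder $i$ has value $h$ on $E_i$ and can gain at least $y_i$ by bidding $h-1$. By IC, truthful bidding gives at least the same utility, so $W-R\ge\rho y$. All scores are zero in $P_0$, so the assumed guarantee gives $W-R\le\alpha mqh$. Therefore $y\le\mathrm e\alpha h=1/2$.

In $P_1$, bidder $i$ has value $h-1$ on half of $E_i$ and pays at most $(h-1)y_i$ there. Hence
$$W-R\ge\frac\rho2(h-1)(1-y)\ge\frac{mq(h-1)}{4\mathrm e}.$$
The essential supremum of the score in $P_1$ is one. It follows that
$$K\ge mq\Big(\frac{h-1}{4\mathrm e}-\alpha h\Big)=mq\Big(\frac1{8\mathrm e^2\alpha}-\frac3{4\mathrm e}\Big)\ge\frac{m}{80\,\alpha\,(n+m)},$$
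where the last step uses $\alpha\le1/64$. ∎
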